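# Reconstruction of deep phylogenies from sub-sampled unlabelled networks

Claude

*Autonomous unpublished manuscript*

**Network comparison scores are used to infer species trees from the topology of interaction networks alone. Here we determine how much data this task requires when sparse Erdős–Rényi networks on a fixed node set evolve by gain and loss of edges. The networks have n nodes and mean degree λ, there are at most N species, and no correspondence between the nodes of different species is known. Each branch retains an edge with a probability that is at least s and bounded away from 1. We prove that there is a phase transition at s = 1/2. For s > 1/2, every binary species tree can be recovered once λ exceeds a constant which does not depend on N. For s < 1/2, the degree needed in the worst case is of order $N^{2\log_2(1/(2s))}$, and for s = 1/2 its order lies between $(\log N)^2$ and $(\log N)^3$. The positive results hold for large n with $N\lambda\le n^{1/10}$. They use only a fixed, arbitrarily small proportion of the ego-networks, with constants depending on that proportion, and place no limit on computing time. In contrast, at fixed degree and for every s < 1, there are two trees under which every pair of networks has almost the same distribution, however large the networks are.**

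Whether the wiring of a biological network records the history of its species is a long-standing question in network comparison. Species trees have been estimated from topological alignments of interaction networks<sup>1</sup> and from the alignment-free score Netdis<sup>2</sup>. Ali *et al.*<sup>3</sup> found that Netdis often performs nearly as well when only a tenth of the ego-networks are used, and asked what governs the necessary sample size. Their theory describes the fluctuations caused by sampling. It leaves open whether the tree is recoverable from the networks in the first place.

For aligned sequences the corresponding question has a precise answer. In the random cluster model, Mossel and Steel<sup>4</sup> showed that order log N characters determine a tree on N species when characters survive each branch with probability bounded away from 1 and above 1/2. Below this value polynomially many characters can be necessary. The two-state symmetric model has a similar transition<sup>5</sup>. Extensions to unaligned sequences<sup>6</sup> rely on the linear order of the sites, which has no counterpart in a network.

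For unlabelled networks, theory has concentrated on two correlated Erdős–Rényi graphs<sup>7</sup>. Thresholds are known for detecting their correlation<sup>8–10</sup>, also from sampled subgraphs<sup>11</sup>, and for matching their nodes<sup>12</sup>. Work on more than two graphs<sup>13,14</sup> treats noisy copies of a single parent, so that the tree is a known star. We are not aware of a recovery guarantee for an unknown tree of unbounded depth.

There are two obstacles to such a guarantee. Species on opposite sides of a deep branch share too few edges to be recognised as related, so the networks have to be pooled. Pooling requires matching their nodes, but at bounded degree a positive fraction of the nodes cannot be matched, and such losses could accumulate with depth.

In this paper we show that the losses can be corrected as fast as they arise, for every retention probability above the Mossel–Steel value 1/2. Below this value we find the necessary degree up to a constant factor. The results identify the mean degree of an unlabelled network, rather than its number of edges, as the quantity which plays the role of sequence length.

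## Datasets

The data in this study are generated by the following model.

**Networks evolving on a species tree.** Let T be an unrooted binary tree with at least four and at most N leaves, labelled by species. We speak of *vertices* and *branches* for T, and of *nodes* and *edges* for networks. Each branch e has a retention probability $s_e\in[s,\bar s]$, where $0<s\le\bar s<1$.

All networks have node set $V=\{1,\dots,n\}$. At a starting vertex of T, each pair of nodes carries an independent Poisson(λ/n) number of *interactions*. Across a branch e each interaction is retained with probability $s_e$, and each pair gains a Poisson$((1-s_e)\lambda/n)$ number of new ones, all independently. The edges of the network at a vertex are the pairs which carry an interaction there.

This is a stochastic Dollo model<sup>15</sup> for edges. Each network is an Erdős–Rényi graph with mean degree about λ. On a given pair, the interactions occupying exactly a subtree S are Poisson with mean

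$$\frac{\lambda}{n}\prod_{e\text{ in }S}s_e\prod_{e\text{ leaving }S}(1-s_e),$$

independently for different S. Hence the starting vertex is immaterial.

**Samples of ego-networks.** In each species, each node is independently chosen as a *seed* with probability $f\in(0,1]$. The *sample* of the species is the graph of all edges with at least one seed as an endpoint. It can be read off from the one-step ego-networks of the seeds, and so also from larger ones.

The nodes of each species are relabelled by an independent uniform permutation. Thus a node can be recognised in different ego-networks of one species, but not across species. The task is to recover the leaf-labelled tree T.

## Results

**Recovering the species tree.** Put $\gamma=2\log_2\frac1{2s}$ and

$$g(N)=\begin{cases}1,& s>1/2,\\ (\log N)^3,& s=1/2,\\ N^{\gamma},& s<1/2.\end{cases}$$

**Theorem 1.** *Fix $0<s\le \bar s<1$ and $0<f\le1$. There are a constant $C=C(s,\bar s,f)$ and an estimator, based only on the relabelled samples, with the following property. If*

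$$\lambda\ge C\,g(N)\qquad\text{and}\qquad N\lambda\le n^{1/10},$$

*then the estimator equals T with probability tending to 1 as $n\to\infty$. The convergence is uniform in N, λ, T and the $s_e\in[s,\bar s]$.*

The tree need not be balanced, and no molecular clock is assumed. For s > 1/2 a single value of the mean degree serves for trees of every depth.

**Limits on recovery.** Let $N=2^{h+2}$ and take four complete rooted binary trees $A_1,\dots,A_4$ of depth h. Attach their roots to the ends of a central branch, by one further branch each. Let T pair $A_1$ with $A_2$, and let T′ pair $A_1$ with $A_3$. Give every branch retention probability s.

**Theorem 2.** *Let $0<s<1$, and let n and λ be arbitrary. For any set of j species, the total variation distance between the joint distributions of their complete relabelled networks under T and under T′ is at most*

$$216\,\lambda^2\beta^4+32\sqrt\beta,\qquad\text{where }\beta=j\,s^{h+1}.$$

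*When s = 1/2 the bound also holds with $\beta=2/(h+4)$.*

Take j = N. If s < 1/2 then $\beta=N^{-\gamma/2}/s$. So for every ε > 0 there is a c > 0 such that, for large N and $\lambda\le cN^\gamma$, every estimator fails on T or on T′ with probability at least 1/2 − ε. If s = 1/2 the same holds for $\lambda\le c(\log N)^2$. Together with Theorem 1 this gives the following worst-case requirements.

| Lowest retention probability | Order of the mean degree required |
|---|---|
| s > 1/2 | bounded in N |
| s = 1/2 | between $(\log N)^2$ and $(\log N)^3$ |
| s < 1/2 | $N^{2\log_2(1/(2s))}$ |

In particular, bounded degree suffices for all trees if and only if s > 1/2.

**Effect of comparing few networks at a time.** Theorem 2 also applies above the threshold. For λ ≥ 1, the bound is at most ε whenever

$$j\le c\,\lambda^{-1/2}N^{\log_2(1/s)},$$

for a suitable $c=c(s,\varepsilon)>0$.

Now fix s > 1/2 and a degree λ for which Theorem 1 applies, and let N be large. For any dissimilarity between two unlabelled networks, whether based on subgraph counts or on an optimal alignment, each entry of the distance matrix has almost the same distribution under T and T′. So does the output of any rule applied to four species. Nevertheless, for large n the whole collection determines the tree with high probability.

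**Choice of sample size.** The sampled proportion f affects only the constant C. The upper bounds hold for every fixed f, while the lower bounds hold even for complete networks. Sub-sampling therefore changes neither the threshold nor the exponent γ.

## Discussion

If node labels were known, the numbers of shared edges would consistently estimate a tree metric, for fixed N and any λ > 0. Without labels this is no longer so, and the bound in Theorem 2 does not involve n at all. Edges shared across a deep branch cannot be recognised when they form only a sparse forest, no matter how many of them there are.

The value 1/2 is the percolation threshold of the binary tree, as in ref. 4. What is new is that it can be reached without labels and at bounded degree. Our procedure combines progressive alignment along a guide tree<sup>16</sup> with the k-core matching of Cullina *et al.*<sup>17</sup> (see also ref. 18). It adds a majority vote on node identities, in the spirit of von Neumann's reliable circuits<sup>19</sup> and of recursive majority on trees<sup>20</sup>. The vote restores nodes which were lost in part of a clade, and it prevents any node from being represented twice.

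The results have limitations. The procedure searches over matchings and guide trees, so it is not computationally efficient, and its constants are large. The model has no gene duplication or clustering. At s = 1/2 a factor log N separates our bounds. Finally, the statement about distance matrices concerns their entries one at a time. It does not exclude methods which exploit the dependence between many entries, as is possible for sequences<sup>21</sup>.

## Methods

**Brief overview of the procedure.** The *core* of a graph is its largest subgraph of minimum degree at least 19. The procedure has three parts.

*Matching.* Given two graphs, find a largest bijection between subsets of their nodes under which the common edges form a graph of minimum degree at least 19. Let ν be the number of these common edges.

*Pooling.* A *guide tree* is a rooted binary tree whose leaves are distinct species. Fix an integer L ≥ 1, depending only on s and f, and put $M=2^L$. The *blocks* of a guide tree with more than one leaf are its subtrees rooted at depth L and its leaves at depth less than L. A block at depth d has weight $2^{L-d}$, so the weights sum to M.

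We define the *pooled network* $\widehat G(\mathcal X)$ of a guide tree $\mathcal X$ recursively. For a single species it is the sample. Otherwise, match the pooled networks of every two blocks, and group the nodes into classes by the transitive closure of these matchings. Keep a class if the blocks it meets have total weight greater than M/2. Join two kept classes if they have adjacent members in some block. Write $\nu(\mathcal X,\mathcal Y)$ for the value of ν on $\widehat G(\mathcal X)$ and $\widehat G(\mathcal Y)$.

*Joining.* Fix a small η > 0, depending only on $\bar s$. Start with a list of the single species. Call two guide trees A, B in the list *separated* if there are guide trees $\mathcal X,\mathcal Y$ on species outside A and B with

$$\frac{(\nu(A,\mathcal X)-20n)_+\,(\nu(B,\mathcal Y)-20n)_+}{(\nu(A,\mathcal Y)+20n)\,(\nu(B,\mathcal X)+20n)}>\Big(\frac{1+\eta}{1-\eta}\Big)^2. \tag{1}$$

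Join a pair which is not separated under a new root, and repeat. When three trees remain, join their roots to a common vertex. If any step is impossible, return an arbitrary tree.

**Theoretical underpinning of the procedure.** In this subsection the assumptions of Theorem 1 are in force. "With high probability" means with probability tending to 1, uniformly as in that theorem. Let U be the union of the networks at all vertices of T, with their true labels. The propositions are proved in the Supplementary information.

**Proposition 1.** *With high probability the following holds for all subgraphs H, H′ of U. Applied to relabelled copies of H and H′, the matching step returns exactly the true correspondence on the core of $H\cap H'$.*

On this event every class consists of copies of one true node. Two kept classes must meet a common block. By induction that block contains at most one copy of each node, so different kept classes represent different nodes. Thus every pooled network is a relabelled subgraph of the union of the samples of its species.

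In the analysis we therefore define $\widehat G$ and ν with the true labels, linking the copies of a node in two blocks when it lies in the core of the intersection of their pooled networks. With this definition $\widehat G(\mathcal X)$ depends only on the samples of the species of $\mathcal X$.

A *clade* A is one side of a branch of T. That branch is its *stem*. The end of the stem inside A is its *root*, and the other end is its *top* $t(A)$. A clade is also a guide tree. We use the following notation.

- $\theta_A$ is the probability that an interaction present at $t(A)$ is seen in the sample of some species of A.
- $e(A,\mathcal X)$ is the number of edges of $\widehat G(\mathcal X)$ which carry an interaction at $t(A)$.
- $m=\lambda(n-1)/2$ is the expected number of interactions at a vertex.

**Proposition 2.** *There is a choice of L such that, for every $\eta\in(0,1)$ and all sufficiently large C, the following hold with high probability.*

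*(i) For every clade A and every guide tree $\mathcal X$ on species outside A,*

$$|\nu(A,\mathcal X)-\theta_A\,e(A,\mathcal X)|\le\eta\,\theta_A\,e(A,\mathcal X)+20n .$$

*(ii) Let A and X be disjoint clades which do not together contain all species, and let ρ be the product of the $s_e$ along the path between their tops. Then*

$$|e(A,X)-\rho\,\theta_Xm|\le\eta\rho\,\theta_Xm+4n .$$

*(iii) For every clade A, $n\le\eta\,m\,\theta_A^2$.*

*Proof of Theorem 1.* Assume the conclusions of both propositions. Suppose that the current list consists of at least four clades, with their true topologies. Contracting them gives a binary tree, so some two of them have the same top. It suffices to show that A and B are separated exactly when $t(A)\ne t(B)$.

If $t(A)=t(B)$, then $e(A,\mathcal X)=e(B,\mathcal X)$ and $e(A,\mathcal Y)=e(B,\mathcal Y)$. Put $P=\theta_A\theta_B\,e(A,\mathcal X)\,e(A,\mathcal Y)$. By (i), the numerator in (1) is at most $(1+\eta)^2P$ and the denominator is at least $(1-\eta)^2P$. So (1) fails.

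If $t(A)\neq t(B)$, the product ρ along the path between them is at most $\bar s$. Let X be the clade with top $t(A)$ which contains neither A nor B, and define Y in the same way at $t(B)$. By (i)–(iii), with absolute implied constants,

$$\nu(A,X)=(1+O(\eta))\,m\theta_A\theta_X,\qquad \nu(A,Y)=(\rho+O(\eta))\,m\theta_A\theta_Y,$$

$$\nu(B,Y)=(1+O(\eta))\,m\theta_B\theta_Y,\qquad \nu(B,X)=(\rho+O(\eta))\,m\theta_B\theta_X .$$

By (iii) the terms 20n are absorbed in these errors. The left side of (1) is therefore at least $(1-O(\eta))/(\bar s+O(\eta))^2$. This exceeds the right side when η is small in terms of $\bar s$. ∎

**Cutting a branch.** The lower bounds rest on a criterion for two groups of species to look unrelated.

**Proposition 3.** *Let X and Y be sets of species on opposite sides of a branch, and let x be an end of that branch. Let $p_X$ and $p_Y$ be the probabilities that an interaction present at x reaches X and Y, respectively. The joint distribution of the complete relabelled networks of X and Y is within total variation distance*

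$$4(\lambda p_Xp_Y)^2+3\sqrt{p_Y}$$

*of the product of the distribution for X and the distribution for Y.*

*Proof of Theorem 2.* An interaction at the top of $A_i$ reaches one of the chosen species in $A_i$ with probability at most $js^{h+1}$. For s = 1/2, the probability $\pi_h$ of reaching a leaf from the root satisfies $\pi_0=1$ and $\pi_{h+1}=\pi_h-\pi_h^2/4$. Hence $1/\pi_{h+1}\ge1/\pi_h+1/4$, and the probability from the top is at most 2/(h + 4).

Apply Proposition 3 at the tops of $A_1,A_2,A_3$ in turn. Each time, separate the chosen species of that clade from those of the later clades. Then $p_X\le\beta$ and $p_Y\le3\beta$. So the joint distribution is within $3(36\lambda^2\beta^4+3\sqrt{3\beta})$ of the product over the four clades. This product is the same for T and T′, and the triangle inequality gives the result. ∎

## References

1. Kuchaiev, O., Milenković, T., Memišević, V., Hayes, W. & Pržulj, N. Topological network alignment uncovers biological function and phylogeny. *Journal of the Royal Society Interface* **7**, 1341–1354 (2010).
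2. Ali, W., Rito, T., Reinert, G., Sun, F. & Deane, C. M. Alignment-free protein interaction network comparison. *Bioinformatics* **30**, i430–i437 (2014).
3. Ali, W., Wegner, A. E., Gaunt, R. E., Deane, C. M. & Reinert, G. Comparison of large networks with sub-sampling strategies. *Scientific Reports* **6**, 28955 (2016).
4. Mossel, E. & Steel, M. A phase transition for a random cluster model on phylogenetic trees. *Mathematical Biosciences* **187**, 189–203 (2004).
5. Daskalakis, C., Mossel, E. & Roch, S. Evolutionary trees and the Ising model on the Bethe lattice: a proof of Steel's conjecture. *Probability Theory and Related Fields* **149**, 149–189 (2011).
6. Daskalakis, C. & Roch, S. Alignment-free phylogenetic reconstruction: sample complexity via a branching process analysis. *The Annals of Applied Probability* **23**, 693–721 (2013).
7. Pedarsani, P. & Grossglauser, M. On the privacy of anonymized networks. In *Proceedings of the 17th ACM SIGKDD Conference* 1235–1243 (2011).
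8. Wu, Y., Xu, J. & Yu, S. H. Testing correlation of unlabeled random graphs. *The Annals of Applied Probability* **33**, 2519–2558 (2023).
9. Mao, C., Wu, Y., Xu, J. & Yu, S. H. Testing network correlation efficiently via counting trees. *The Annals of Statistics* **52**, 2483–2505 (2024).
10. Feng, C. Strong detection threshold for correlated Erdős–Rényi graphs with constant average degree. arXiv:2506.12752 (2025).
11. Huang, D. & Yang, P. Sample complexity of correlation detection in Erdős–Rényi graphs. arXiv:2601.13966 (2026).
12. Ding, J. & Du, H. Matching recovery threshold for correlated random graphs. *The Annals of Statistics* **51**, 1718–1743 (2023).
13. Vassaux, L. & Massoulié, L. The feasibility of multi-graph alignment: a Bayesian approach. arXiv:2502.17142 (2025).
14. Ameen, T. & Hajek, B. Converse bounds for multiple graph alignment and correlation detection based on last matching. arXiv:2608.14450 (2026).
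15. Nicholls, G. K. & Gray, R. D. Dated ancestral trees from binary trait data and their application to the diversification of languages. *Journal of the Royal Statistical Society B* **70**, 545–566 (2008).
16. Feng, D.-F. & Doolittle, R. F. Progressive sequence alignment as a prerequisite to correct phylogenetic trees. *Journal of Molecular Evolution* **25**, 351–360 (1987).
17. Cullina, D., Kiyavash, N., Mittal, P. & Poor, H. V. Partial recovery of Erdős–Rényi graph alignment via k-core alignment. In *Proceedings of ACM SIGMETRICS* 99–100 (2020).
18. Gaudio, J., Rácz, M. Z. & Sridhar, A. Exact community recovery in correlated stochastic block models. In *Proceedings of the 35th Conference on Learning Theory* (2022).
19. von Neumann, J. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies* 43–98 (Princeton University Press, 1956).
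20. Mossel, E. Recursive reconstruction on periodic trees. *Random Structures and Algorithms* **13**, 81–97 (1998).
21. Roch, S. Toward extracting all phylogenetic information from matrices of evolutionary distances. *Science* **327**, 1376–1379 (2010).
22. Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* **58**, 13–30 (1963).
23. McDiarmid, C. On the method of bounded differences. In *Surveys in Combinatorics* 148–188 (Cambridge University Press, 1989).

## Supplementary information

An event has *overwhelming probability* if it fails with probability at most $\exp(-n^c)$ for some c > 0 and all large n. There are fewer than 4N clades, so such events may be assumed to hold for all clades at once.

We use Chernoff bounds, Hoeffding's inequality with and without replacement<sup>22</sup>, and the bounded differences inequality<sup>23</sup>. We also use its form for a uniform permutation of V: if Z changes by at most D under any transposition, then $P(|Z-EZ|\ge t)\le2\exp(-t^2/(2nD^2))$.

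**Proof of Proposition 1.** The argument is of the type used in refs 17 and 18. The graph U is Erdős–Rényi with edge probability $p\le2N\lambda/n\le2n^{-9/10}$.

In true labels, an admissible matching is an injection $\varphi:S\to V$ such that each node of S lies in at least 19 pairs $e\subset S$ with $e,\varphi(e)\in U$. Suppose that φ moves exactly w ≥ 1 nodes. At least 19w/2 such pairs meet the moved nodes, and at most w/2 of these satisfy φ(e) = e. For each of the other pairs, of which there are at least 9w, the set {e, φ(e)} meets at most two other sets of this form. We can therefore select 3w pairs which, together with their images, are 6w distinct edges of U.

There are at most $n^{2w}$ choices for the moved nodes and their images. There are at most $\binom{wn}{3w}\le n^{3w}$ choices for the selected pairs, whose images are then determined. The probability that such a φ exists is thus at most

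$$\sum_{w\ge1}(n^5p^6)^w\le\sum_{w\ge1}(64n^{-2/5})^w\to0 .$$

So with high probability every admissible matching is the identity on its domain. That domain then lies in the core of $H\cap H'$, and the identity on the core is admissible. ∎

**Two lemmas.** Let $\pi_A$ be the probability that an interaction at the root of a clade A reaches a leaf of A. If e is the stem of A, then

$$f s_e\pi_A\le\theta_A\le s_e\pi_A. \tag{2}$$

**Lemma 1.** *If A has ℓ leaves, then*

$$\pi_A\ge\begin{cases}(2s-1)/s^2,&s>1/2,\\ 1/(3+\log_2\ell),&s=1/2,\\ \tfrac14(1-2s)\,\ell^{-\gamma/2},&s<1/2.\end{cases}$$

*Proof.* By monotonicity we may take all $s_e=s$. Then π = 1 at the leaves, and the value at a parent is $\pi=s(\pi_1+\pi_2)-s^2\pi_1\pi_2$. This recursion is increasing in each argument. For s > 1/2 it has the fixed point $(2s-1)/s^2\le1$, which gives the first bound.

The depths $d_i$ of the leaves satisfy $\sum_i2^{-d_i}=1$. For s = 1/2, let Z count the leaves of depth at most $\log_2(2\ell)$ which are reached. Then $EZ\ge1/2$. Given that leaf i is reached, each subtree leaving its path contributes at most 1/2 to the mean of Z. Hence $EZ^2\le(1+\frac12\log_2(2\ell))EZ$. The second bound follows from $P(Z>0)\ge(EZ)^2/EZ^2$.

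For s < 1/2, put $\psi(x)=x-x^2/(1-2s)$. We have $\pi^2\le2s^2(\pi_1^2+\pi_2^2)$ and $\pi_1\pi_2\le(\pi_1^2+\pi_2^2)/2$. Therefore

$$\psi(\pi)\ge s(\pi_1+\pi_2)-s\Big(\frac s2+\frac{2s}{1-2s}\Big)(\pi_1^2+\pi_2^2)\ge s\big(\psi(\pi_1)+\psi(\pi_2)\big).$$

Start the recursion from the smaller leaf value (1 − 2s)/2, at which ψ equals (1 − 2s)/4. This gives $\pi_A\ge\frac14(1-2s)\sum_is^{d_i}$. Finally, $\sum_is^{d_i}=\sum_i(2^{-d_i})^{1+\gamma/2}\ge\ell^{-\gamma/2}$ by convexity. ∎

By (2) and Lemma 1, $\lambda\theta_A^2\ge c\,C$ for every clade, where c > 0 depends only on s and f. For large C this proves Proposition 2(iii). It also shows that $\theta_A\ge\lambda^{-1/2}\ge n^{-1/20}$.

**Lemma 2.** *Let $S'\subset S\subset V$ with $|S'|\ge bn\geq4$. Let Γ be a random graph on S with independent edges, in which every pair meeting S′ is an edge with probability at least μ/n. Suppose that $0<\varepsilon\le b/4$ and $b\mu\ge72+16\log(1/\varepsilon)$. Then, with probability at least $1-e^{-\varepsilon n}$, at most εn nodes of S lie outside the core of Γ.*

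*Proof.* The core is obtained by repeatedly deleting a node of degree at most 18. Suppose that more than εn nodes are deleted, and let Z consist of the first $z=\lfloor\varepsilon n\rfloor+1\le bn/2$ of them. Each node of Z has at most 18 neighbours in $S'\setminus Z$.

For fixed Z these z numbers of neighbours are independent, and each has mean at least $b\mu/2\ge36$. By the Chernoff bound each is at most 18 with probability at most $e^{-b\mu/16}$. A union bound over Z gives $(e/\varepsilon)^ze^{-b\mu z/16}\le e^{-z}$. ∎

**Good nodes.** Fix a clade A and generate the process starting from its top. Let $\mathcal F_A$ consist of the seeds in A and the histories of all interactions gained on the stem of A or inside A. For disjoint subclades these collections are independent. To analyse the pooling step of a subclade we use only the interactions gained on its own stem. Each step then has fresh randomness.

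We define recursively the *good* nodes of A, and for each node v a set $\Lambda_A(v)$ of leaves, which is empty unless v is good. An interaction on the pair uv is *caught in A* if it reaches a leaf of $\Lambda_A(u)\cap\Lambda_A(v)$ at which u or v is a seed.

If A is a leaf, every node is good and $\Lambda_A(v)$ is that leaf. Otherwise let $B_1,B_2,\dots$ be the blocks of A. Let $\Gamma_{ij}$ be the graph of the interactions gained on the stem of A which are caught in both $B_i$ and $B_j$. A node v is good in A if

- the blocks in which v is good have total weight at least M − 1 and greater than M/2, and
- v lies in the core of $\Gamma_{ij}$ for every two such blocks $B_i$, $B_j$.

For good v we put $\Lambda_A(v)=\bigcup_i\Lambda_{B_i}(v)$. Nodes which are not good are *bad*. These objects depend only on $\mathcal F_A$, and their distribution is invariant under permutations of V.

*Every interaction caught in A, wherever it was gained, is an edge of $\widehat G(A)$.* For a leaf this is clear. Otherwise, induction gives $\Gamma_{ij}\subset\widehat G(B_i)\cap\widehat G(B_j)$. So the copies of a good node, in the blocks where it is good, are all linked, and their class is kept. An interaction caught in A is caught in a block where both its ends are good. It therefore joins two kept classes.

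Now place one *test interaction* on every pair at $t(A)$, and let these descend into A independently of each other and of $\mathcal F_A$. Let $O_A$ be the set of pairs whose test interaction reaches a leaf at which one of its ends is a seed. Let $R_A\subset O_A$ be the set of pairs whose test interaction is caught in A. The following lemma is the main step.

**Lemma 3.** *There is a choice of $L=L(s,f)$ such that, for every η ∈ (0,1) and all sufficiently large C, with overwhelming probability*

$$(1-\eta)\,\theta_A\binom n2\le|R_A|\le|O_A|\le(1+\eta)\,\theta_A\binom n2 .$$

*Proof.* The mean of $|O_A|$ is $\theta_A\binom n2$. Changing the seed indicators of one node changes $|O_A|$ by at most n, and changing one test interaction changes it by at most 1. So with overwhelming probability $|O_A|$ is within $n^{7/4}=o(\theta_An^2)$ of its mean.

Given $\mathcal F_A$, different pairs belong to $O_A\setminus R_A$ independently. By Hoeffding's inequality it therefore suffices to show that, with overwhelming probability,

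$$E\big[\,|O_A\setminus R_A|\;\big|\;\mathcal F_A\big]\le\frac\eta2\,\theta_A\binom n2. \tag{3}$$

Put a = f/2.

***Case s > 1/2.*** Since 2s > 1, we can choose L so that

$$W:=\lceil2s^{-L}\rceil+1\le aM/16 .$$

Put $q=M^{-2}$. Let $0<\delta\le\min\{a^2/8,\,1/(2M^2)\}$, to be fixed in Step 3.

The *anchors* of a leaf are its seeds. The anchors of any other clade are its good nodes which are anchors in blocks of total weight at least W.

*Step 1. If u is an anchor of A and v is good in A, then, given $\mathcal F_A$, an independent interaction on uv at the root of A is caught with probability at least q.*

For a leaf the probability is 1. Otherwise consider the blocks in which u is an anchor and v is good. They have total weight at least W − 1. If one of them is a leaf, the probability is at least $s^L\ge1/M\ge q$.

If none is a leaf, each has weight 1, so there are at least W − 1 of them. The root of each is reached with probability at least $s^L$. By induction, the interaction is then caught there with probability at least q, independently for different blocks. Thin these events so that this conditional probability is exactly q. Bonferroni's inequality gives the lower bound

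$$(W-1)s^Lq-\binom M2q^2\ge2q-\frac q2\ge q .$$

*Step 2. If C is large in terms of δ, then with overwhelming probability A and all its subclades have at most δn bad nodes and at least an anchors.*

A leaf has no bad nodes and $(f+o(1))n$ anchors. We proceed by induction towards the root, and write A for the subclade under consideration.

Colour the nodes in each block as anchors, other good nodes, or bad nodes. These colourings are independent, and each is invariant in distribution under permutations of V. Hoeffding's inequality for sampling without replacement gives the following *product rule*. With overwhelming probability, the proportion of nodes having any given vector of colours is within o(1) of the product of the separate proportions.

In particular, at most $(M^2\delta^2/2+o(1))n\le\delta n/2$ nodes are bad in two or more blocks. A node can be bad only in blocks of weight 1. So every other node satisfies the first condition for being good.

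For two blocks $B_i,B_j$, let S be the set of nodes good in both and S′ the set of anchors of both. By the product rule $|S'|\ge a^2n/2$. Condition on the collections $\mathcal F_{B}$ of all the blocks B. The edges of $\Gamma_{ij}$ are then independent. By Step 1, a pair in S which meets S′ carries a Poisson number of interactions of $\Gamma_{ij}$, with mean at least $(1-\bar s)\lambda s^{2L}q^2/n$. Apply Lemma 2 with

$$b=a^2/2,\qquad \mu=\tfrac12(1-\bar s)\lambda s^{2L}q^2,\qquad\varepsilon=\delta/M^2 .$$

Its hypothesis holds for large C. Summing over pairs of blocks, at most δn/2 nodes violate the second condition. Hence at most δn nodes are bad in A.

It remains to count anchors. If some block has weight at least W, then it is a leaf. Those of its seeds which are good in A are anchors of A, and there are at least $(f-\delta-o(1))n\ge an$ of them.

Otherwise all weights are less than W. Let Q be the total weight of the blocks in which a node is an anchor. Under the product distribution of the colours, $EQ\ge aM\ge16W$ and $\operatorname{Var}Q\le W\,EQ$. Chebyshev's inequality gives $P(Q<W)\le4W/EQ\le1/4$. So A has at least $(3/4-\delta-o(1))n\ge an$ anchors.

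*Step 3. Proof of (3).*

If A is a leaf then $R_A=O_A$, so suppose that it is not. By (2) and Lemma 1, $\theta_A\ge f(2s-1)$. Put $\xi=\eta f(2s-1)/8$. Choose integers r and J, and then δ, such that

$$(1-aq)^r\le\xi,\qquad (1-\bar s)^{-2r}\le\xi J,\qquad 4M^J\delta\le\xi .$$

Call A the block of generation 0. The blocks of generation j + 1 are the blocks of the non-leaf blocks of generation j. Let $Z_j$ be the number of non-leaf blocks of generation j whose roots are reached by a test interaction.

Given $1\le Z_j\le r$, the probability that $Z_{j+1}=0$ is at least $(1-\bar s)^{2r}$. The events $\{Z_j\ge1,\,Z_{j+1}=0\}$ are disjoint. Therefore $\sum_jP(1\le Z_j\le r)\le(1-\bar s)^{-2r}$, and we can fix $1\le j\le J$ with $P(1\le Z_j\le r)\le\xi$.

Call a node *perfect* if it is good in all blocks of generations $0,\dots,j$. By Step 2 at most $2M^J\delta n$ nodes are not perfect. The pairs containing such a node form a proportion at most ξ of all pairs.

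If v is perfect, then $\Lambda_A(v)$ contains every leaf of depth at most jL. It also contains $\Lambda_B(v)$ for every block B of generation j. Let u and v both be perfect. If $Z_j=0$, the pair uv is not in $O_A\setminus R_A$. By Step 1, the conditional probability that $Z_j>r$ and the test interaction is not caught is at most

$$E\Big[\mathbf 1(Z_j>r)\prod_{B\text{ reached}}\big(1-q\,\mathbf 1(u\text{ is an anchor of }B)\big)\;\Big|\;\mathcal F_A\Big],$$

where B runs over the non-leaf blocks of generation j. These blocks are disjoint and there are at most $M^J$ of them, so the product rule applies to them. The average of the last expression over $u\in V$ is thus at most $(1-aq)^r+o(1)$.

In total, the left side of (3) is at most $(3\xi+o(1))\binom n2$. This proves (3).

***Case s ≤ 1/2.*** Take L = 1 and $\delta=\min\{a^2/16,\,\eta f/8\}$. A good node is now good in both blocks, so its set $\Lambda_A(v)$ contains all leaves of A. We show by induction that, with overwhelming probability, a subclade with ℓ leaves has at most $\delta(\ell/N)^2n$ bad nodes. This is clear for a leaf.

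Let the two blocks $B_1,B_2$ have $\ell_1\ge\ell_2$ leaves. For a node u, consider the probability, given the seeds, that an interaction at the root of $B_i$ reaches a leaf at which u is a seed. It is at most $\pi_{B_i}$ and has mean at least $f\pi_{B_i}$. So with probability at least a it is at least $a\pi_{B_i}$, and in that event we call u *well sampled* in $B_i$. These events are independent over nodes and over the two blocks.

Let S be the set of nodes good in both blocks. Let S′ consist of the nodes of S which are well sampled in both. With overwhelming probability $|S'|\ge(a^2-\delta-o(1))n\ge a^2n/2$. Given $\mathcal F_{B_1}$ and $\mathcal F_{B_2}$, apply Lemma 2 to $\Gamma_{12}$ with

$$b=a^2/2,\qquad\mu=\tfrac12(1-\bar s)\lambda s^2a^2\pi_{B_1}\pi_{B_2},\qquad\varepsilon=2\delta\ell_1\ell_2/N^2 .$$

Here $\log(1/\varepsilon)\le\log(1/\delta)+2\log(N/\ell_2)$. By Lemma 1 there is $c=c(s,\bar s,f)>0$ such that

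$$\mu\ge cC\,(N/\ell_2)^{\gamma/2}\ \text{ if }s<1/2,\qquad \mu\ge cC\log N\ \text{ if }s=1/2 .$$

So the hypothesis of Lemma 2 holds for large C, and its failure probability is at most $\exp(-\delta n^{4/5})$. The number of bad nodes is then at most $\delta(\ell_1^2+\ell_2^2+2\ell_1\ell_2)n/N^2$, which completes the induction.

A pair in $O_A\setminus R_A$ must contain a bad node, and such pairs form a proportion at most 2δ of all pairs. By (2), each lies in $O_A$ with conditional probability at most $\theta_A/f$. Since $2\delta/f\le\eta/4$, this proves (3). ∎

**Proof of Proposition 2.** Part (iii) was proved after Lemma 1. With high probability U has maximum degree at most $n^{1/5}$. Call a pair *exceptional* if it carries more than one interaction over the whole tree. The expected number of exceptional pairs is at most $(N\lambda)^2\le n^{1/5}$, so with high probability there are at most n of them.

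Fix a clade A. On each pair which carries an interaction at $t(A)$, let one such interaction follow the test interaction of that pair. Then $(R_A,O_A)$ is independent of the interactions at $t(A)$ and of everything outside A. Its distribution is invariant under permutations of V.

Let E be a graph determined by this outside information. Condition on E and on the isomorphism type of $R_A$. Then $R_A$ is a uniformly relabelled copy of a fixed graph, and $|E\cap R_A|$ has mean $|E||R_A|/\binom n2$. If E has maximum degree at most $n^{1/5}$, a transposition changes $|E\cap R_A|$ by at most $2n^{1/5}$. A deviation of n from the mean then has probability at most $2\exp(-n^{3/5}/8)$. The same applies to $O_A$. When no such deviation occurs and the conclusion of Lemma 3 holds,

$$(1-\eta)\theta_A|E|-n\le|E\cap R_A|\le|E\cap O_A|\le(1+\eta)\theta_A|E|+n. \tag{4}$$

There are $\exp(O(N\log N))$ guide trees, and $N\le n^{1/10}$. So with high probability (4) holds in all the instances used below.

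For (i), let E consist of the edges of $\widehat G(\mathcal X)$ which carry an interaction at $t(A)$. Caught interactions are edges of $\widehat G(A)$, so $E\cap R_A\subset\widehat G(A)\cap\widehat G(\mathcal X)$. Conversely, a non-exceptional edge of this intersection comes from a single interaction which is seen on both sides of the stem. Hence it lies in $E\cap O_A$. Passing to the core removes at most 18n edges. With (4) this gives (i).

For (ii), let E consist of the pairs which carry an interaction present at both $t(A)$ and $t(X)$. This graph is determined outside X. Its size is binomial with mean $\rho m-O(\lambda^2)$, so with overwhelming probability it is within n of ρm. The edges counted by $e(A,X)$ include $E\cap R_X$. Apart from exceptional pairs, they lie in $E\cap O_X$. Now (4), applied to the clade X, gives (ii). ∎

**Proof of Proposition 3.** We use an expansion in symmetrised orthogonal polynomials, as in ref. 9, together with the restriction to forests from refs 8 and 10. A dimension count joins the two.

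Put $\kappa=\lambda p_Xp_Y$ and $\tau=p_Y$. We may assume that $0<\kappa\le1/2$ and $\tau\le1/8$, since otherwise there is nothing to prove.

Let H be the multigraph of the interactions at x which reach X, and let K consist of those which also reach Y. The multiplicities of K and of H − K are independent Poisson variables. Those of K have mean κ/n, and those of H have mean κ/(τn).

Histories on the two sides of x are independent. The networks of X can therefore be generated from H, and those of Y from K, by two independent randomisations which commute with relabelling. So it suffices to bound the total variation distance between the distribution of $(K,\sigma H)$ and the product of its marginals, where σ is a uniform permutation of V.

Define the Charlier polynomials by

$$\sum_{j\ge0}c_j(y;\alpha)\frac{t^j}{j!}=e^{-\alpha t}(1+t)^y .$$

They form an orthogonal basis for the Poisson(α) distribution, with squared norms $j!\,\alpha^j$. The generating function shows that, for every pair e,

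$$E\big[c_j(H_e;\kappa/(\tau n))\mid K\big]=c_j(K_e;\kappa/n).$$

For a multigraph F on V, multiply the normalised polynomials of degrees $F_e$ over all pairs e. Sum these products over the isomorphism class of F and normalise again. This gives orthonormal bases $\phi_F(H)$ and $\phi'_F(K)$ of the relabelling-invariant functions of H and of K, indexed by isomorphism classes. If |F| is the number of edges of F counted with multiplicity, then

$$E[\phi_F(H)\mid K]=\tau^{|F|/2}\phi'_F(K).$$

Given K, the density of σH with respect to the distribution of H is relabelling-invariant. It is bounded by a polynomial, and hence square integrable. By Parseval's identity, the chi-squared divergence between these two distributions is

$$\chi^2(K)=\sum_{j\ge1}\tau^j\sum_{|F|=j}\phi'_F(K)^2 .$$

Let $\mathcal E$ be the event that K is a forest without multiple edges. Counting cycles, including those of length two, gives

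$$P(\mathcal E^c)\le\sum_{\ell\ge2}\frac{\kappa^\ell}{2\ell}\le\frac{\kappa^2}2 .$$

If |F| = j, then $\phi'_F$ is an invariant polynomial of degree j in the multiplicities. On $\mathcal E$ it is therefore a linear combination of the subgraph counts of forests with at most j edges and no isolated nodes. There are at most $4^j$ such forests. Indeed, choosing a leaf in each component and merging these leaves into a root encodes the forest as a plane tree with the same number of edges.

Multiplication by $\mathbf 1_{\mathcal E}$, restricted to the span of the $\phi'_F$ with |F| = j, thus has rank at most $4^j$ and norm at most 1. Its squared Hilbert–Schmidt norm, which is $\sum_{|F|=j}E[\mathbf 1_{\mathcal E}\,\phi'_F(K)^2]$, is then at most $4^j$. Hence

$$E[\mathbf 1_{\mathcal E}\,\chi^2(K)]\le\sum_{j\ge1}(4\tau)^j\le8\tau .$$

By the Cauchy–Schwarz inequality, the total variation distance is at most

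$$P(\mathcal E^c)+\tfrac12\sqrt{8\tau}\le4\kappa^2+3\sqrt\tau .$$

∎
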